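# Pseudospectra Determine the Optimal Regret of Multi-Agent Tracking in Fixed Dimension on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents uses noisy gradients to track a target in the Euclidean unit ball of $\mathbb R^d$. The target follows known linear dynamics $A$ for $T$ rounds, up to adversarial noise of total size $C\ge1$. Shahrampour and Jadbabaie bounded the dynamic regret when $A$ is non-expansive. We prove a lower bound for every matrix $A$ and every algorithm, expressed through the pseudospectra of $A$ on the unit circle. An explicit algorithm attains it up to a factor depending only on $d$ and the network diameter. This holds uniformly in $A$, $T$, $C$ and the failure probability $\delta\le1/60$, with no logarithmic gap. For fixed $A$ and $\delta$ and for $C\le T$, the optimal rate is $T^{1-1/(2k)}C^{1/(2k)}$ when the largest Jordan block on the unit circle has size $k\ge1$. In particular, the known $\sqrt{TC}$ guarantee cannot be extended to the constant-velocity model. For worst-agent regret against all admissible trajectories, we also determine the dependence on the network.

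## I. Introduction

Agents that track a moving target usually have a model of its motion. Shahrampour and Jadbabaie [1], [2] treat this task as decentralized online optimization, in which the target obeys $x^\star_{t+1}=Ax^\star_t+v_t$ and an adversary chooses $v_t$. Suppose that $A$ is non-expansive and $\sum_t\|v_t\|\le C$ with $C\ge1$. On a fixed network, their tuned algorithm has dynamic regret $O(\sqrt{TC}+\sqrt{T\log(1/\delta)})$ with probability $1-\delta$.

This guarantee leaves two questions open. *(i)* It is the same for all non-expansive matrices, although some should be easier than others. *(ii)* It says nothing about the remaining matrices, which include the constant-velocity model used in the experiment of [1].

We answer both by finding the optimal regret for each individual matrix, in fixed dimension. The controlling quantity is the height $\rho(\ell)$ that the resolvent norm $\|(z-A)^{-1}\|$ reaches on a part of the unit circle of length $1/\ell$. With noise of order $\ell/\rho(\ell)$, the adversary can send the target on an excursion of constant amplitude lasting about $\ell$ rounds. Hiding such excursions at random times gives the lower bound.

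The converse shows that the adversary has no better strategy. Every admissible trajectory splits into slowly modulated oscillations whose sizes are controlled by $\rho$, and a bank of scalar learners can follow them. Since the resolvent is rational, only boundedly many time scales contribute significantly, and no logarithm is lost.

**Related Literature on Dynamic Regret:** Hall and Willett [3] introduced dynamical models into online mirror descent under a non-expansiveness assumption. Under a similar assumption, Zhang, Lu and Zhou [4] obtain the rate $\sqrt{T(1+C)}$ without knowing $C$. The lower bounds in [4] and, for noisy gradients, in [5] concern $A=I$. Closest to the Jordan-block case is the work of Baby and Wang [6], who treat comparators of bounded higher-order variation under squared or exp-concave losses. Tsiamis et al. [7] track targets with unknown dynamics under quadratic costs. Network lower bounds for static regret appear in [8], [9], and we adapt their delay argument. To our knowledge, the minimax regret has not previously been determined as a function of $A$.

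Several of our tools are borrowed. Building wave packets from pseudospectra is classical [10], as is the sparse two-point prior [11]. The algorithm sums scalar learners over a dictionary, as in [12]. Each learner combines the Prod update [13], a floor on the weights [14], and interleaving to handle delay [15]. The constraint is handled as in [16].

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$ | Euclidean norm or its operator norm |
| $\mathbb T$ | Unit circle, with arc length as measure |
| $\lvert u\rvert_1,\ \lvert u\rvert_\infty$ | $\sum_t\lVert u_t\rVert$ and $\sup_t\lVert u_t\rVert$ for a sequence $u$ |
| $\lesssim,\ \asymp$ | Comparison up to constants depending only on $d$ |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Regret

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, let $A\in\mathbb R^{d\times d}$ be arbitrary, and let $C\ge1$. The target trajectory $x^\star$ belongs to the set of *admissible* trajectories
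$$
\mathcal U=\Big\{u\in\mathcal X^T:\ \sum_{t=1}^{T-1}\|u_{t+1}-Au_t\|\le C\Big\}.
$$
Agent $i\in[n]$ has a local loss $f_{i,t}$, and $x_t^\star$ minimizes $f_t=\frac1n\sum_if_{i,t}$ over $\mathcal X$. As in [1], the estimates $x_{i,t}\in\mathcal X$ are scored by
$$
\mathbf{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\sum_{t=1}^Tf_t(x_t^\star).
$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, at which we set $\|(z-A)^{-1}\|=\infty$. For $\ell\ge1$, define the nondecreasing *resolvent profile*
$$
\rho(\ell)=\sup\Big\{r:\ \operatorname{length}\{z\in\mathbb T:\|(z-A)^{-1}\|\ge r\}\ge1/\ell\Big\}.
$$
The set in braces is the intersection of $\mathbb T$ with the $1/r$-pseudospectrum of $A$. Let $\Delta$ be the distance from the spectrum to $\mathbb T$, and put
$$
H=\min\{T,\lceil1/\Delta\rceil\},\qquad m_\ell=\min\{T,\ \ell+C\rho(\ell)\},\qquad h_\ell=\log(eT/m_\ell),
$$
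with $H=T$ if $\Delta=0$. Roughly, $m_\ell$ is the total time the target can afford to spend on excursions of duration $\ell$.

### B. Technical Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and $1$-Lipschitz on $\mathcal X$.

**Assumption 2.** After choosing $x_{i,t}$, agent $i$ receives a vector $\boldsymbol\nabla_{i,t}$ of norm at most $1$. Conditionally on the past and on the current target, losses and estimates, its mean is a subgradient of $f_{i,t}$ at $x_{i,t}$.

As in [1], the gradient noise may be correlated across agents.

**Assumption 3.** The network is undirected and connected. Neighbors exchange arbitrary messages once at the end of each round. The agents know the network, $A$, $T$, $C$ and $\delta$.

Let $\tau$ be the larger of $1$ and the diameter of the network. The *minimax regret* $\mathcal V_\delta$ is the infimum of all $r$ for which some algorithm, possibly randomized, has $\Pr(\mathbf{Reg}_T>r)\le\delta$ on every instance.

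### C. Decentralized Tracking via Modulated Multiplicative Updates

Put $\zeta_j=\lambda_j/|\lambda_j|$, with $\zeta_j=1$ if $\lambda_j=0$, and let
$$
\eta_\ell=\sqrt{\tau h_\ell/\ell},\qquad s_\ell=m_\ell/T.
$$
A *channel* $\alpha=(\ell,j,k,\nu)$ consists of a power of two $\ell\le H$, indices $j,k\in[d]$, and a phase $\nu\in\{\pm1,\pm\mathrm i\}$. Its carrier is $e_t^\alpha=\operatorname{Re}(\nu\zeta_j^t)e_k$, where $e_k$ is a standard basis vector.

A channel is *active* if $\eta_\ell\le1/2$. It then keeps a weight $w_t^\alpha$, equal to $s_\ell$ for $t\le\tau$. All agents output the same point $x_t$, computed by
$$
\tilde x_t=\kappa\sum_{\alpha\text{ active}}(w_t^\alpha-s_\ell)e_t^\alpha,\qquad x_t=\frac{\tilde x_t}{\max\{1,\|\tilde x_t\|\}},\tag{1a}
$$
$$
w^\alpha_{t+\tau}=\operatorname{clip}_{[s_\ell,1+s_\ell]}\Big(w_t^\alpha\big(1-\eta_\ell\langle\tilde g_t,e_t^\alpha\rangle\big)\Big).\tag{1b}
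$$
Here $\kappa$ is a sufficiently large constant depending on $d$. For a parameter $\beta\in[0,1]$, and with $0/0=0$,
$$
g_t=\frac12\Big(\frac1n\sum_i\boldsymbol\nabla_{i,t}+\beta\frac{x_t}{\|x_t\|}\Big),\qquad
\tilde g_t=g_t-\mathbf 1\{\|\tilde x_t\|>1\}\min\{0,\langle g_t,x_t\rangle\}\,x_t.
$$
The agents relay their gradients, so all of them know $g_t$ by round $t+\tau$.

## III. Theoretical Results

Our bounds consist of a dynamics term and a confidence term:
$$
\mathtt E_{\mathtt{Dyn}}(\tau)=\max_{\ell\in[H]}\ m_\ell\min\Big\{1,\sqrt{\tau h_\ell/\ell}\Big\},\qquad
\mathtt E_{\mathtt{Conf}}=\min\Big\{m_H,\sqrt{m_H\log(1/\delta)}\Big\}.
$$
The three theorems hold for all $A\in\mathbb R^{d\times d}$, $T\ge1$ and $C\ge1$, under Assumptions 1–3. Proofs are in the Appendix (Section VI).

**Theorem 1.** *Let $0<\delta\le1/60$. For every network and every algorithm, there is an instance, fixed in advance, on which*
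$$
\mathbf{Reg}_T\gtrsim\mathtt E_{\mathtt{Dyn}}(1)+\mathtt E_{\mathtt{Conf}}
$$
*with probability greater than $\delta$. If the gradient noise must be independent across agents, the bound holds with an additional factor $n^{-1/2}$.*

**Theorem 2.** *Let $0<\delta<1$ and $\beta=\sqrt{\log(1/\delta)/m_H}$. Let the agents run (1) if $\beta\le1$, and output $0$ otherwise. On every instance, with probability at least $1-\delta$,*
$$
\mathbf{Reg}_T\lesssim\mathtt E_{\mathtt{Dyn}}(\tau)+\mathtt E_{\mathtt{Conf}}.
$$

Since $\mathtt E_{\mathtt{Dyn}}(\tau)\le\sqrt\tau\,\mathtt E_{\mathtt{Dyn}}(1)$, these theorems determine $\mathcal V_\delta$ up to a factor depending only on $d$ and $\tau$. We do not claim that the dependence on $\tau$ is optimal for $\mathbf{Reg}_T$. It is optimal when each agent must compete with all admissible trajectories.

**Theorem 3.** *Let the losses be fixed in advance, with no restriction on their minimizers. On every connected network, the minimax value of*
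$$
\max_{i\in[n]}\ \mathbb E\sum_{t=1}^Tf_t(x_{i,t})-\min_{u\in\mathcal U}\sum_{t=1}^Tf_t(u_t)
$$
*is $\asymp\mathtt E_{\mathtt{Dyn}}(\tau)$. The lower bound holds for linear losses and exact gradients.*

We now evaluate the formula in the main special cases.

**Corollary 4.** *Let $1\le C\le T$ and $0<\delta\le1/60$.*

▷ *(a) Non-expansive dynamics. If $\|A\|\le1$ and $G=\min\{1/\Delta,T/C\}$, then*
$$
\mathtt E_{\mathtt{Dyn}}(1)\asymp C\sqrt{G\min\Big\{G,\ \log\frac{eT}{CG}\Big\}},\qquad m_H\asymp CG.
$$

▷ *(b) A fixed matrix. Suppose that $A$ has eigenvalues on $\mathbb T$ and that their largest Jordan block has size $k$. With constants depending on $A$ and $\tau$,*
$$
\mathcal V_\delta=\Theta\Big(\min\Big\{T,\ T^{1-\frac1{2k}}C^{\frac1{2k}}+\sqrt{T\log(1/\delta)}\Big\}\Big).
$$
*If $A$ has no eigenvalue on $\mathbb T$, then $\mathcal V_\delta=\Theta(C)$.*

▷ *(c) Kalman smoothing. Let*
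$$
P=\frac1{2\pi}\int_0^{2\pi}\Big(I+\frac{T^2}{C^2}(e^{\mathrm i\theta}-A)^*(e^{\mathrm i\theta}-A)\Big)^{-1}d\theta,\qquad \mathtt E_{\mathtt{Kal}}=1+T\sqrt{\operatorname{tr}P}.
$$
*Then $\mathtt E_{\mathtt{Kal}}\lesssim\mathtt E_{\mathtt{Dyn}}(1)\lesssim\mathtt E_{\mathtt{Kal}}\sqrt{\log(eT)}$ for every $A$.*

Part (a) shows how far [1] can be improved under its own assumption on $A$. The term $\sqrt{TC}$ has the optimal order exactly when the spectral radius is $1-O(C/T)$.

Part (b) shows that, for a bounded target, the exponent is set by the Jordan structure on the unit circle. Unstable eigenvalues do not affect it, because the adversary must spend noise to keep the corresponding modes inside $\mathcal X$.

In part (c), $P$ is the steady-state smoothing error covariance for the dynamics $A$, with process noise covariance $(C/T)^2I$ and state observations of noise covariance $I$. A Gaussian calculation therefore predicts the adversarial dynamics term to within $\sqrt{\log(eT)}$.

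Some dependence on $d$ in Theorem 1 is unavoidable. For the cyclic shift in dimension $d\ge T$, every point of $\mathbb T$ is within $\pi/d$ of an eigenvalue, so $m_1\ge T/\pi$. Yet [1] gives regret $O(\sqrt T)$ for $n=C=1$ and fixed $\delta$.

## IV. Example: Tracking Maneuvering Targets

The experiment in [1] uses the constant-velocity matrix with sampling interval $\epsilon$,
$$
A=I_2\otimes\begin{bmatrix}1&\epsilon\\0&1\end{bmatrix},
$$
and assumes that the target stays in a compact set. For $\epsilon>0$ the powers of $A$ are unbounded, so $A$ is not non-expansive in any norm.

**Corollary 5.** *For this matrix, all $\epsilon\ge0$, $1\le C\le T$ and $0<\delta\le1/60$,*
$$
\mathcal V_\delta=\Theta\Big(\min\Big\{T,\ \sqrt{TC}+(\epsilon C)^{1/4}T^{3/4}+\sqrt{T\log(1/\delta)}\Big\}\Big),
$$
*with constants depending only on $\tau$.*

The new term has a simple origin. For $\ell\ge1/\epsilon$, give a resting target velocity $1/(2\epsilon\ell)$, reverse it after $\ell$ rounds, and stop it after $\ell$ more. The target travels to distance $1/2$ and back at a noise cost of only $2/(\epsilon\ell)$. The budget thus pays for about $\sqrt{\epsilon CT}$ excursions, and the agents must detect each one separately.

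For $\epsilon=0.1$, the value used in [1], and $C=1$, every algorithm has worst-case regret $\Omega(T^{3/4})$. The worst case is over the losses of Assumption 1, and we make no claim about the particular quartic loss simulated there.

## V. Conclusion

For a target in the Euclidean ball, in fixed dimension and on a fixed network, we determined the minimax tracking regret of every linear system up to constants. The answer depends on the pseudospectra of the system on the unit circle and on the distance from its spectrum to that circle. Our algorithm relays gradients and knows the noise budget. Removing these requirements, and finding the sharp dependence on the dimension, are natural next steps.

## VI. Appendix

We first establish five lemmas. Let $\chi(z)=\det(z-A)$, and let $Q(z)$ be the adjugate of $z-A$. It has degree $d-1$, and
$$
Q(z)(z-A)=(z-A)Q(z)=\chi(z)I.
$$
Trajectories are extended by zero to $\mathbb Z$, and $S$ is the shift $(Su)_t=u_{t+1}$. For a Laurent series $F$ on $\mathbb T$, let $|F|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative, and $|F(S)u|_p\le|F|_1|u|_p$ for $p=1,\infty$.

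Write $Q(z)=\sum_kQ_{jk}(z-\zeta_j)^k$, and define
$$
\rho_1(\ell)=\max_{z\in\mathbb T}\frac{\|Q(z)\|}{\prod_i(|z-\lambda_i|+1/\ell)},\qquad
\rho_2(\ell)=\max_{j\in[d]}\ \max_{1/\ell\le x\le1}\frac{\sum_k\|Q_{jk}\|x^k}{\prod_i(|\zeta_j-\lambda_i|+x)}.
$$

**Lemma 6.** *For all $\ell\ge1$, $\rho(\ell)\asymp\rho_1(\ell)\asymp\rho_2(\ell)$.*

*Proof.* A disc of radius $s\le1/8$ covers at most length $\pi s$ of $\mathbb T$. Hence, for $r<\rho(\ell)$, some $z\in\mathbb T$ with $\|(z-A)^{-1}\|\ge r$ is at distance at least $1/(8d\ell)$ from every eigenvalue. At this point $\prod_i(|z-\lambda_i|+1/\ell)\le(1+8d)^d|\chi(z)|$. This proves $\rho\lesssim\rho_1$.

Next, given $z\in\mathbb T$, choose $j$ minimizing $|z-\zeta_j|$, and put $x=\max\{|z-\zeta_j|/2,1/\ell\}$. For each $i$ we have $|z-\zeta_j|\le|z-\zeta_i|\le2|z-\lambda_i|$. Therefore
$$
|\zeta_j-\lambda_i|+x\le4(|z-\lambda_i|+1/\ell),\qquad\|Q(z)\|\le2^d\sum_k\|Q_{jk}\|x^k.
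$$
This proves $\rho_1\lesssim\rho_2$.

Finally, fix $j$ and $x\in[1/\ell,1]$. Some entry $q(z)=c\prod_i(z-\alpha_i)$ of $Q$ satisfies
$$
\sum_k\|Q_{jk}\|x^k\le d^2|c|\prod_i(|\zeta_j-\alpha_i|+x).
$$
From the arc of length $2x$ centered at $\zeta_j$, delete the points within $x/(8d)$ of a root $\alpha_i$. At least length $x\ge1/\ell$ remains. At the remaining points,
$$
|\zeta_j-\alpha_i|+x\le(1+16d)|z-\alpha_i|,\qquad|\chi(z)|\le\prod_i(|\zeta_j-\lambda_i|+x).
$$
Since $\|(z-A)^{-1}\|\ge|q(z)/\chi(z)|$, we obtain $\rho_2\lesssim\rho$. ∎

Let $\psi(m)=m\sqrt{\log(eT/m)}$, which is increasing on $(0,T]$. The inequality $1+\log y\le2\sqrt y$ gives
$$
\frac m{m'}\,\psi(m')\le\psi(m)\le\sqrt2\Big(\frac m{m'}\Big)^{3/4}\psi(m'),\qquad0<m\le m'\le T.\tag{2}
$$

**Lemma 7.** *Over any nonempty set of powers of two $\ell\le H$, the sum of $\psi(m_\ell)/\sqrt\ell$ is $\lesssim$ its largest term. The same holds for $m_\ell/\sqrt\ell$.*

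*Proof.* Call a positive continuous function on $[1,\infty)$ *tame* if it consists of $O_d(1)$ pieces $c\ell^k$ with integer exponents. Tameness survives $O_d(1)$ products, quotients, maxima, minima and running maxima. In $\rho_2$, substitute $x=1/\ell'$ and replace each sum by its largest term. Lemma 6 then shows that $m_\ell\asymp\mu(\ell)$ for a tame function $\mu\le T$. By (2), $\psi(m_\ell)\asymp\psi(\mu(\ell))$.

On a piece with $k\le0$, the terms $\psi(\mu(\ell))/\sqrt\ell$ decrease at least as fast as $\ell^{-1/2}$. On a piece with $k\ge1$, (2) bounds the term at $\ell$ by $\sqrt2(\ell/\ell')^{1/4}$ times the term at any $\ell'\ge\ell$ in that piece. So each piece contributes a geometric series. The same argument applies with $\psi(m)$ replaced by $m$. ∎

**Lemma 8.** *For each integer $\ell\ge1$, there is a sequence $b$ in $\mathbb R^d$, supported on $(d+1)\ell$ consecutive times, with*
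$$
|b|_\infty\le1,\qquad|b|_1\gtrsim\ell,\qquad|(S-A)b|_1\le\frac{\ell}{112\rho(\ell)}.
$$

*Proof.* Let $z_0$ attain $\rho_1(\ell)$, and choose a unit vector $e\in\mathbb C^d$ with $\|Q(z_0)e\|=\|Q(z_0)\|$. By maximality, $\|Q(z)\|\le2^d\|Q(z_0)\|$ for $z\in\mathbb T$ with $|z-z_0|\le1/\ell$.

Interpolate $Q$ at the points $z_0\exp(\mathrm ik/(d\ell))$, $0\le k<d$. In the variable $\ell(z-z_0)$, these points lie in the unit disc and are $1/(2d)$-separated. Lagrange's formula gives
$$
Q(z)=\sum_{k<d}Q_k(z-z_0)^k,\qquad\|Q_k\|\lesssim\ell^k\|Q(z_0)\|.
$$

Let $\varphi$ be $\ell^{-d}$ times the $(d+1)$-fold convolution of the indicator of $\{0,\dots,\ell-1\}$. Then $\sum_t\varphi_t=\ell$. Put $\tilde\varphi_t=z_0^t\varphi_t$. Taking a difference in $k$ of the convolution factors shows that, for $k\le d$,
$$
|(S-z_0)^k\tilde\varphi|_\infty\le(2/\ell)^k,\qquad|(S-z_0)^k\tilde\varphi|_1\le\ell(2/\ell)^k.
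$$
The sequence $\tilde b=Q(S)(\tilde\varphi e)/\|Q(z_0)\|$ has the required support and satisfies $|\tilde b|_\infty\lesssim1$. Moreover,
$$
|\tilde b|_1\ge\Big\|\sum_tz_0^{-t}\tilde b_t\Big\|=\ell,\qquad
|(S-A)\tilde b|_1=\frac{|\chi(S)\tilde\varphi|_1}{\|Q(z_0)\|}\le\frac{\ell\prod_i(|z_0-\lambda_i|+2/\ell)}{\|Q(z_0)\|}\le\frac{2^d\ell}{\rho_1(\ell)}.
$$
Take whichever of $\operatorname{Re}\tilde b$ and $\operatorname{Im}\tilde b$ has the larger norm $|\cdot|_1$. Since $A$ is real, Lemma 6 shows that scaling it by a small constant depending on $d$ gives $b$. ∎

Define $\omega_j(z)=\lambda_j/z$ if $|\lambda_j|\le1$, and $\omega_j(z)=z/\lambda_j$ otherwise. Each is a monomial with $|\omega_j|_1\le1$. Write $\Omega_j=\omega_j(S)$.

**Lemma 9.** *Let $\ell\in[T]$, and let $p_1,\dots,p_d$ be polynomials of degree at most $3\ell$ that vanish at $1$. Every $u\in\mathcal U$ satisfies*
$$
\Big|\prod_jp_j(\Omega_j)\,u\Big|_1\lesssim m_\ell\prod_j|p_j|_1.
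$$

*Proof.* We use the following known fact (cf. [17]). If $r$ is rational of degree at most $d$ and has no pole on $\mathbb T$, then
$$
|r|_1\lesssim\max_{\mathbb T}|r|.\tag{3}
$$
To see this, let $\Theta$ be the Blaschke product whose zeros are the poles of $r$ in the unit disc. Then $q=r\Theta=\sum_{k\ge0}q_kz^k$ is analytic on the closed disc. Hardy's inequality [18] and Spijker's lemma [19] state, respectively, that
$$
\sum_{k\ge1}|q_k|\le\frac12\int_{\mathbb T}|q'|,\qquad\int_{\mathbb T}|q'|\le2\pi\deg(q)\max_{\mathbb T}|q|.
$$
As $r=q\overline\Theta$ on $\mathbb T$ and $|\Theta|_1\le3^d$, (3) follows.

Now normalize $|p_j|_1=1$, and put $F=\prod_jp_j(\omega_j)$ and $K=FQ/\chi$. The quotient $(1-\omega_j)/(z-\lambda_j)$ is $1/z$ or $-1/\lambda_j$. Hence $K$ is a Laurent polynomial whose exponents have size $O_d(\ell)$. With $\gamma=1+1/\ell$, factor it as
$$
K=K_0\prod_j\frac{(\gamma-\omega_j)p_j(\omega_j)}{1-\omega_j},\qquad
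K_0=\frac{Q(z)}{\prod_{|\lambda_j|\le1}(\gamma z-\lambda_j)\prod_{|\lambda_j|>1}(z-\gamma\lambda_j)}.
$$
The polynomial $p_j(\omega)/(1-\omega)$ has at most $3\ell$ coefficients, each of modulus at most $1$. So each factor after $K_0$ has norm $|\cdot|_1$ at most $4$.

On $\mathbb T$, the $j$-th factor in the denominator of $K_0$ has modulus at least $\max\{|z-\lambda_j|,1/\ell\}$. Thus $\max_{\mathbb T}\|K_0\|\le2^d\rho_1(\ell)$. Applying (3) entrywise gives $|K|_1\lesssim\rho(\ell)$.

We have $F(S)u=K(S)(S-A)u$. Write $(S-A)u=v+v'$, where $|v|_1\le C$ and $v'$ is supported on $\{0,T\}$. Then $F(S)u=K(S)v$ except at $O_d(\ell)$ times, and at those times we use $|F(S)u|_\infty\le1$. It follows that $|F(S)u|_1\lesssim\ell+C\rho(\ell)$. Also $|F(S)u|_1\le|u|_1\le T$. ∎

**Lemma 10.** *Let $\ell\in[H]$ and $c_t\in[-1,1]$. If $\eta_\ell\le1/2$, let $w_t$ follow (1b) with $c_t$ in place of the inner product. Otherwise let $w_t=s_\ell$. If $y_t\in[0,1]$ satisfies $\sum_ty_t\le m_\ell$ and $\sum_t|y_{t+1}-y_t|\le m_\ell/\ell$, then*
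$$
\sum_{t=1}^Tc_t(w_t-s_\ell-y_t)\le4m_\ell\min\{1,\eta_\ell\}.
$$

*Proof.* Drop the subscript $\ell$. If $\eta>1/2$, the sum is at most $m$, which suffices.

Otherwise put $a_t=y_t+s$ and $D(a,w)=a\log(a/w)-a+w$. Clipping does not increase $D(a_t,\cdot)$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Hence
$$
\eta c_t(w_t-a_t)\le D(a_t,w_t)-D(a_t,w_{t+\tau})+\eta^2a_t.
$$
On $[s,1+s]^2$ we have $|\partial_aD|\le\log(2/s)\le h$. Along each residue class modulo $\tau$, the divergence terms therefore sum to at most $h(1+m/\ell)\le2hm/\ell$. Since $\sum_ta_t\le2m$, the total is at most $2\tau hm/(\eta\ell)+2\eta m=4\eta m$. ∎

### A. Proof of Theorem 1

*A degenerate case.* If $H\ge2$, then $\Delta\le2/H$. For $\ell\in[H]$, an arc of length $1/\ell$ then lies within $3/\ell$ of an eigenvalue, so $\rho(\ell)\ge\ell/3$. As $C\ge1$, we conclude that
$$
m_\ell\le4C\rho(\ell)\quad\text{for all }\ell\in[H],\tag{4}
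$$
unless $H=1$ and $m_1\le4/3$.

In that exceptional case a constant lower bound suffices. Scale $u_t=A^{t-1}e_1$ so that its largest norm on $[T]$ is $1$, attained at $t_0$. Let $x^\star=\pm u$. Use zero losses, except for the loss $\|x-x^\star_{t_0}\|$ at time $t_0$. For one of the signs, the regret is at least $1$ with probability at least $1/2$. From now on we assume (4).

*Trajectories.* Fix $\ell\in[H]$, take $b$ from Lemma 8, and put
$$
N=\min\{T,(d+1)\ell\},\qquad B=\lfloor T/N\rfloor,\qquad k=\min\{B,\lfloor m_\ell/\ell\rfloor\}\ge1.
$$
Since $B\ge T/(2(d+1)\ell)$, we have
$$
k\ell\asymp m_\ell,\qquad\log(2B/k)\gtrsim h_\ell.\tag{5}
$$
Divide the first $BN$ rounds into $B$ blocks of length $N$, and let $b^j$ be the translate of $b$ supported in block $j$. If $(d+1)\ell>T$, there is one block, and we use the heaviest window of $b$ of length $T$. This keeps at least a fraction $1/(d+1)$ of $|b|_1$ and adds no noise at times $1,\dots,T-1$.

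In either case the $b^j$ have a common norm $\Gamma=|b^j|_1\gtrsim\ell$. By (4), any signed sum of at most $28k$ distinct $b^j$ is admissible.

*Losses and observations.* For $\sigma\in\{0,1\}^B$ and $0<a\le1/2$, set
$$
x^\star=\sum_j\sigma_jb^j,\qquad f_{i,t}(x)=\frac a2\|x-x_t^\star\|.
$$
In round $t$ of block $j$, draw an independent sign $\xi_t$ with mean $a(2\sigma_j-1)$. Let $\gamma^0$ and $\gamma^1$ be the gradients of $\frac12\|x\|$ and $\frac12\|x-b_t^j\|$ at $x_{i,t}$, taken to be zero at the kinks. Agent $i$ receives
$$
\boldsymbol\nabla_{i,t}=\frac a2(\gamma^0+\gamma^1)+\frac{\xi_t}2(\gamma^1-\gamma^0).
$$
This vector has norm at most $1$ and mean $a\gamma^{\sigma_j}$, as Assumption 2 requires. After the last block we give exact gradients.

All estimates are functions of the signs $\xi_t$ and the algorithm's own randomness. Put
$$
L_j(s)=\frac1n\sum_i\sum_{t\in\text{block }j}\|x_{i,t}-sb_t^j\|,\qquad s\in\{0,1\},
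$$
and let $\hat\sigma_j$ minimize $L_j$. Since $L_j(0)+L_j(1)\ge\Gamma$,
$$
\mathbf{Reg}_T\ge\frac{a\Gamma}4\,\#\{j:\hat\sigma_j\ne\sigma_j\}.\tag{6}
$$

*The dynamics term.* Draw the $\sigma_j$ independently with mean $p=k/(2B)\le1/2$, and take
$$
a=\min\Big\{\frac12,\sqrt{\frac{\log(1/p)}{6N}}\Big\}.
$$
Let $P_0,P_1$ be the two laws of the signs in a block, and let $Z=P_1/P_0$. Then
$$
\mathbb E_1Z=\Big(\frac{1+3a^2}{1-a^2}\Big)^N\le e^{6a^2N}\le\frac1p.
$$
Let $\pi_j$ be the smaller of the two posterior probabilities for $\sigma_j$. The $\pi_j$ are independent and identically distributed. By Jensen's inequality,
$$
\mathbb E\pi_j=\sum\min\{(1-p)P_0,\ pP_1\}\ge p\,\mathbb E_1\frac1{1+2pZ}\ge\frac p3.
$$

Given all signs and the algorithm's randomness, the events $\hat\sigma_j\ne\sigma_j$ are independent and have probabilities at least $\pi_j$. Their number therefore stochastically dominates a binomial variable $Y$ of mean $\mu=Bp/3=k/6$. The Paley–Zygmund inequality gives
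$$
\Pr(Y\ge k/12)\ge\frac{\mu}{4(1+\mu)}\ge\frac1{28}.
$$
Markov's inequality gives $\Pr(\sum_j\sigma_j>28k)\le1/56$. Hence some fixed $\sigma$ with an admissible trajectory produces at least $k/12$ errors with probability at least $1/56>\delta$. By (5) and (6), the regret is then
$$
\gtrsim ak\ell\gtrsim m_\ell\min\{1,\sqrt{h_\ell/\ell}\}.
$$
Choosing the best $\ell$ gives $\mathtt E_{\mathtt{Dyn}}(1)$.

*The confidence term.* Take $\ell=H$ and $a=\min\{1/2,\sqrt{\log(1/\delta)/(6kN)}\}$. Compare $\sigma=0$ with the vector whose ones are its first $k$ entries. The Kullback–Leibler divergence between the two laws of the signs is
$$
\mathrm{KL}=kNa\log\frac{1+a}{1-a}\le3kNa^2\le\frac12\log\frac1\delta.
$$
By the Bretagnolle–Huber inequality [20], every test errs under one of the hypotheses with probability at least $\frac14e^{-\mathrm{KL}}\ge\sqrt\delta/4>\delta$. Apply this to the test that minimizes $\sum_{j\le k}L_j(s)$. An error forces regret at least $ak\Gamma/4\gtrsim\mathtt E_{\mathtt{Conf}}$.

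The harder of the two instances proves the theorem. For independent noise, give each agent its own signs. This replaces $N$ by $nN$ in the choices of $a$ and loses at most a factor $\sqrt n$. ∎

### B. Proof of Theorem 2

Fix $u\in\mathcal U$, and let $\bar\ell$ be the largest power of two in $[H]$.

*Total size.* We claim that
$$
|u|_1\lesssim m_{\bar\ell}\le m_H.\tag{7}
$$
If $H=T$, then $|u|_1\le T\le2\bar\ell\le2m_{\bar\ell}$. Otherwise $|\omega_j^H|_1\le(1+\Delta)^{-H}\le1/2$, so $|u|_1\le2^d|\prod_j(1-\Omega_j^H)u|_1$. Lemma 9 at scale $\bar\ell$ gives (7).

*Decomposition.* Let $\ell_0$ be the largest power of two in $[H]$ with $\eta_{\ell_0}\ge1$. It exists because $\eta_1\ge1$. As $\eta_\ell$ is decreasing, all active channels have $\ell>\ell_0$. For powers of two $\ell\le\bar\ell$, define
$$
R_\ell(\omega)=1-\frac1\ell\sum_{k=1}^\ell\omega^k,\qquad R_\ell^+=\begin{cases}R_{2\ell},&\ell<\bar\ell,\\1,&\ell=\bar\ell.\end{cases}
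$$
Two telescoping sums give
$$
u=\prod_jR_{\ell_0}(\Omega_j)u+\sum_{\ell_0\le\ell\le\bar\ell}\ \sum_{j=1}^dy^{\ell,j},\qquad
y^{\ell,j}=\prod_{i<j}R_\ell^+(\Omega_i)\,(R_\ell^+-R_\ell)(\Omega_j)\prod_{i>j}R_\ell(\Omega_i)\,u.
$$
Each polynomial factor has norm at most $2$. Since $(1-\omega)(1-R_\ell)=(\omega-\omega^{\ell+1})/\ell$, we also have $|(1-\omega)(R_\ell^+-R_\ell)|_1\le3/\ell$.

For $\ell<\bar\ell$, all these polynomials vanish at $1$ and have degree at most $3\ell$, so Lemma 9 applies. For $\ell=\bar\ell$ we use (7). In both cases $y=y^{\ell,j}$ satisfies
$$
|y|_\infty\lesssim1,\qquad|y|_1\lesssim m_\ell,\qquad|(1-\Omega_j)y|_1\lesssim m_\ell/\ell.
$$
The triangle inequality gives $(1-|\omega_j|_1)|y|_1\le|(1-\Omega_j)y|_1$. Replacing $\lambda_j$ by $\zeta_j$ therefore costs at most a factor of two:
$$
\sum_t\|y_{t+1}-\zeta_jy_t\|\le2|(1-\Omega_j)y|_1\lesssim m_\ell/\ell.
$$

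Split each coordinate of $\zeta_j^{-t}y_t/\kappa$ into the positive and negative parts of its real and imaginary parts. For sufficiently large $\kappa=\kappa(d)$, the resulting scalar sequences $y^\alpha$ satisfy the hypotheses of Lemma 10. Taking real parts in the decomposition yields
$$
u_t=r_t+\kappa\sum_{\alpha:\,\ell\ge\ell_0}y_t^\alpha e_t^\alpha,\qquad|r|_1\lesssim m_{\ell_0},
$$
where the last bound is Lemma 9.

*Linear regret.* We have $\|\tilde g_t\|\le\|g_t\|\le1$. We also have $\langle g_t,x_t-u_t\rangle\le\langle\tilde g_t,\tilde x_t-u_t\rangle$. This is immediate unless $\|\tilde x_t\|>1$ and $\langle g_t,x_t\rangle<0$. In that case the right side minus the left side equals $\langle g_t,x_t\rangle(\langle x_t,u_t\rangle-1)\ge0$.

Applying Lemma 10 to every channel gives, for every realization of the gradients,
$$
\sum_t\langle g_t,x_t-u_t\rangle\lesssim m_{\ell_0}+\sum_{\ell_0<\ell\le\bar\ell}m_\ell\eta_\ell\lesssim\mathtt E_{\mathtt{Dyn}}(\tau).\tag{8}
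$$
The last step uses Lemma 7, together with $\eta_{\ell_0}\ge1$ and $\eta_\ell<1$ for the remaining scales.

*Gradient noise.* Take $u=x^\star$, and let $\bar{\boldsymbol\nabla}_t$ be the average observed gradient. Put $X_t=\langle\mathbb E_t\bar{\boldsymbol\nabla}_t-\bar{\boldsymbol\nabla}_t,\ x_t-u_t\rangle$, where $\mathbb E_t$ is the conditional expectation in Assumption 2. Convexity and the definition of $g_t$ give
$$
\mathbf{Reg}_T\le2\sum_t\langle g_t,x_t-u_t\rangle+\beta\sum_t(\|u_t\|-\|x_t\|)+\sum_tX_t.
$$
By Hoeffding's lemma,
$$
\mathbb E_te^{\beta X_t}\le e^{\beta^2\|x_t-u_t\|^2/2}\le e^{\beta^2(\|x_t\|+\|u_t\|)}.
$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$
\sum_tX_t\le\beta\sum_t(\|x_t\|+\|u_t\|)+\frac{\log(1/\delta)}\beta.
$$
The terms in $\|x_t\|$ cancel. By (7) and (8), the regret is $\lesssim\mathtt E_{\mathtt{Dyn}}(\tau)+\sqrt{m_H\log(1/\delta)}$, which is the claim for $\beta\le1$. If $\beta>1$, the zero estimate has regret at most $|u|_1\lesssim m_H=\mathtt E_{\mathtt{Conf}}$. ∎

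### C. Proof of Theorem 3

For the upper bound, run (1) with $\beta=0$, take expectations in (8) for the best comparator, and use convexity.

For the lower bound, the example in Section VI-A covers the degenerate case. Otherwise fix $\ell\in[H]$ and keep the blocks and the sequences $b^j$ defined there.

Every agent is at least half a diameter away from one end of a fixed diametral path. So there are an agent $i_0$ and a set $V$ of at least $n/2$ agents at least that far from $i_0$. With $q=\lceil\tau/2\rceil$, an observation made in $V$ in round $t$ cannot affect the estimate of $i_0$ before round $t+q$.

Cut every block in the same way into $M=\lceil N/q\rceil$ intervals of length at most $q$. Give each interval an independent fair sign $\xi$. During that interval, in block $j$, agents in $V$ have loss $-\xi\langle b_t^j/\|b_t^j\|,x\rangle$. All other losses are zero. Agent $i_0$ cannot know the current sign, so its expected loss is zero.

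Form $k$ groups of $J=\lfloor B/k\rfloor$ blocks. A comparator may place one signed copy of $b$ in each group. Let $\Gamma_r$ be the sum of $\|b_t^j\|$ over the $r$-th interval of a block. The expected regret of $i_0$ is at least
$$
\frac k2\,\mathbb E\max_{j\le J}\Big|\sum_{r\le M}\xi_{jr}\Gamma_r\Big|\ \ge\ \frac{k\Gamma}{2M}\,\mathbb E\max_{j\le J}\Big|\sum_{r\le M}\xi_{jr}\Big|,
$$
because the left side is convex and symmetric in $(\Gamma_r)$.

Split the $M$ signs of each block into $h=\min\{M,1+\lfloor\log_2J\rfloor\}$ parts of size at least $M/(2h)$. The sum over each part is a fair sign times an independent modulus. By Khintchine's inequality, that modulus has mean at least $\sqrt{M/(4h)}$. The $h$ signs of a block agree with probability $2^{1-h}\ge1/J$, so they agree in some block with probability at least $1/2$. The last expectation is therefore at least $\sqrt{Mh}/4$.

Finally, $M\lesssim\max\{1,\ell/\tau\}$. By (5), the expected regret is
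$$
\gtrsim k\ell\sqrt{h/M}\gtrsim m_\ell\min\{1,\sqrt{\tau h_\ell/\ell}\}.
$$
Some fixed choice of signs attains this bound. Maximizing over $\ell$ completes the proof. ∎

### D. Proofs of Corollaries 4 and 5

We use one observation repeatedly. Suppose that $1\le\ell^*\le H$ and $m\le T$, that $m_\ell\lesssim m\min\{1,\ell/\ell^*\}$ on $[H]$, and that $m_{\lceil\ell^*\rceil}\asymp m$. By (2), the maximum defining $\mathtt E_{\mathtt{Dyn}}(1)$ is attained at $\lceil\ell^*\rceil$ up to a constant. Thus
$$
\mathtt E_{\mathtt{Dyn}}(1)\asymp\min\{m,\ \psi(m)/\sqrt{\ell^*}\}.\tag{9}
$$

*Corollary 4(a).* If $\|A\|\le1$, every finitely supported $b$ satisfies $|b|_\infty\le|(S-A)b|_1$. The sequence in Lemma 8 has $|b|_\infty\gtrsim1$, so $\rho(\ell)\lesssim\ell$. Conversely, $\rho(1)\ge1/2$, and $\rho(\ell)\ge\ell/3$ on $[H]$ when $H\ge2$. Hence $m_\ell\asymp\min\{T,C\ell\}$. Apply (9) with $\ell^*=G$ and $m=CG$.

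*Corollary 4(b).* The order of a pole of the resolvent is the size of the largest Jordan block at that eigenvalue. With constants depending on $A$, this gives $\rho(\ell)=\Theta(\ell^k)$. Also $H=m_H=T$. Apply (9) with $\ell^*=(T/C)^{1/k}$ and $m=T$. If no eigenvalue lies on $\mathbb T$, then $\rho$ and $H$ are $\Theta(1)$, so $m_\ell=\Theta(C)$ on $[H]$.

*Corollary 4(c).* The trace of the integrand is $\asymp\min\{1,(C/T)\|(e^{\mathrm i\theta}-A)^{-1}\|\}^2$. Decreasing rearrangement gives
$$
T^2\operatorname{tr}P\asymp\sum_{\ell=1,2,4,\dots}\frac{\min\{T,C\rho(\ell)\}^2}{\ell}.
$$
The terms with $\ell>H$ sum to $\lesssim m_H^2/H$. Indeed, either $m_H=T$, or $\Delta\ge1/H$ and then $\rho_1(\ell)\le2^d\rho_1(H)$. Lemma 7 now gives $\mathtt E_{\mathtt{Kal}}\lesssim\max_{\ell\in[H]}m_\ell/\sqrt\ell$.

The reverse bound follows from (4) and the monotonicity of $\rho$, and is trivial in the degenerate case. To finish, use
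$$
\ell^{-1/2}\le\min\{1,\sqrt{h_\ell/\ell}\}\le\sqrt{\log(eT)/\ell}.
$$

*Corollary 5.* Here $\|(z-A)^{-1}\|\asymp|z-1|^{-1}+\epsilon|z-1|^{-2}$. Hence $\rho(\ell)\asymp\ell+\epsilon\ell^2$ with absolute constants, and $H=m_H=T$. Apply (9) with $m=T$ and
$$
\ell^*=\max\Big\{1,\ \min\big\{T/C,\ \sqrt{T/(\epsilon C)}\big\}\Big\},
$$
and then use Theorems 1 and 2. ∎
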